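\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathcal E}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clco}{clco}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\bfseries Semistable Differential Inclusions That Admit\\ No Faithful Monotone Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saoud, Th\'era and Dao study the semistability of $\dot X\in f(X)-A(X)$ with the help of a regularized system, in which the bounded part of the maximally monotone operator $A$ is replaced by a Lipschitz map. We show by two planar examples that, in general, no replacement keeps both monotonicity and the long-time behavior. The first is a globally semistable oscillator with cubic drift and Coulomb friction. For every continuous monotone replacement of the friction operator, one of its rest states moves by more than $1/200$. The second is a globally asymptotically stable gradient system with $f$ smooth and $A$ bounded and continuous. No Lipschitz or H\"older monotone replacement obeying the same bound as $A$ gives a semistable system. In the other direction, suppose that $A$ is bounded and everywhere defined, and that the inclusion is globally semistable with a compact set of equilibria. Then a locally Lipschitz regularization, not required to be monotone, can preserve the equilibria and semistability and approximate the trajectories from any given compact set uniformly in time.
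\end{abstract}

\section{Introduction}

Regularization is one of the basic tools for studying nonsmooth dynamics. Let $A:\R^n\rightrightarrows\R^n$ be maximally monotone and let $f:\R^n\to\R^n$ be locally Lipschitz. We compare the inclusion
\begin{equation}\label{DI}
\dot X(t)\in f(X(t))-A(X(t))\quad\text{for a.e. }t\ge0 \tag{$\mathcal{DI}$}
\end{equation}
with the differential equation
\begin{equation}\label{R}
\dot X(t)=f(X(t))-\psi(X(t)), \tag{$\mathcal R_\psi$}
\end{equation}
where $\psi$ is a continuous single-valued substitute for $A$. The property of interest is \emph{semistability}: all equilibria are Lyapunov stable, and solutions that start near the set of equilibria converge to one of them. This notion is suited to systems with a continuum of rest states \cite{BB,HHB}, such as oscillators with dry friction.

Saoud, Th\'era and Dao \cite{STD} approach semistability through the decomposition $A=\clco A_0+N_C$. Here $C$ is the closure of $\dom A$, and $A_0$ collects the limits of $A$ along interior points where it is single-valued. Assuming that $\clco A_0$ is bounded by a constant $b$, they enclose it in a Lipschitz multifunction and take the Steiner selection $\psi_k$, which is locally Lipschitz and bounded by $b$. They describe the resulting system as a faithful model of the geometry of \eqref{DI}, but use it only as an auxiliary tool and do not claim that it approximates trajectories.

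It is natural to ask how far this framework can be strengthened. Can the regularization always be chosen monotone, like $A$, and such that \eqref{R} inherits the asymptotic behavior of \eqref{DI}?

On bounded time intervals there is no difficulty, because the Yosida approximations are monotone and their trajectories converge \cite{Brezis}. Asymptotic stability survives sufficiently small state-dependent perturbations \cite{CLS,TP}, and Goebel \cite{Goebel} obtained a corresponding result for pointwise asymptotic stability of difference inclusions. These robustness theorems give no information on monotonicity.

On the negative side, it is well known that a smooth increasing friction law depending on the velocity alone replaces sticking by creep. Quinn \cite{Quinn} avoids this by letting the law depend on the applied force. It is also known that suitably chosen regularizations create dynamics absent from the discontinuous system \cite{NJ}. These facts concern particular schemes, and they do not answer our question. For instance, the loss of equilibria in a linear friction oscillator can be repaired within the monotone class (Example~\ref{ex:affine}). The closest obstruction we know that covers a whole class of approximations is due to Azagra \cite{Azagra}: a convex function on $\R^n$, $n\ge2$, need not admit smooth convex approximations in the fine topology. That result is global and does not involve dynamics.

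\textbf{Contribution and novelty.}
We answer the question negatively in the plane, for bounded operators with full domain. In Theorem~\ref{t:osc}, an explicit friction oscillator loses a part of fixed size of its equilibrium set under \emph{every} continuous monotone $\psi$, which may depend on the entire state. In Theorem~\ref{t:gas}, the equilibrium is unique and globally asymptotically stable, and yet \eqref{R} fails to be semistable for \emph{every} locally Lipschitz monotone $\psi$ obeying the same bound as $A$. To our knowledge, these are the first obstructions to the preservation of stability that apply to all such regularizations at once. Theorem~\ref{t:pos} shows that both obstructions disappear when monotonicity is dropped.

Section~\ref{s:not} fixes terminology and Section~\ref{s:main} states the theorems. Section~\ref{s:ing} proves the rigidity properties of monotone maps on which the examples rest, and Section~\ref{s:proofs} completes the proofs. Consequences for specific schemes appear in Section~\ref{s:app}. The appendix constructs an auxiliary smooth function. No result of \cite{STD} is used in the proofs of the theorems.

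\section{Notation and Preliminaries}\label{s:not}

We write $\B$ for the closed Euclidean unit ball, $X=(x,y)$ for points of the plane, and $e_1,e_2$ for its standard basis. The subdifferential of the absolute value is denoted by $\Sign$. A \emph{modulus} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\downarrow0$. A map $\Psi$ \emph{has modulus} $\omega$ if $\|\Psi(X)-\Psi(Y)\|\le\omega(\|X-Y\|)$ on its domain.

All operators $A$ below satisfy
\begin{equation}\label{bounded}
\dom A=\R^n\quad\text{and}\quad A(X)\subseteq b\B\ \text{ for all }X,
\end{equation}
for some $b>0$. Thus $N_C=\{0\}$, $\clco A_0=A$, and the boundedness hypothesis of \cite{STD} holds. Solutions of \eqref{DI} exist locally, are unique forward in time, and depend continuously on the initial point \cite{Brezis}. The same is true of \eqref{R} when $\psi$ is continuous and monotone, or locally Lipschitz. The set of equilibria of \eqref{DI} is $\E=\{X:f(X)\in A(X)\}$.

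\begin{definition}
A system is \emph{semistable} if each of its equilibria is Lyapunov stable and all solutions starting in some neighborhood of the set of equilibria converge to an equilibrium. It is \emph{globally semistable} if this neighborhood can be taken to be $\R^n$.
\end{definition}

We use two classical theorems. The first is the smooth converse Lyapunov theorem for compact sets.

\begin{theorem}[Teel and Praly \cite{TP}]\label{t:conv}
Let $F:\R^n\rightrightarrows\R^n$ be locally bounded, with closed graph and nonempty convex values. Let $Z$ be a nonempty compact set that is asymptotically stable for all solutions of $\dot X\in F(X)$. Then its basin of attraction $\mathcal O$ is open, and there is a smooth $V:\mathcal O\to[0,\infty)$ with compact sublevel sets such that $V^{-1}(0)=Z$ and
\[
\langle\nabla V(X),v\rangle\le-V(X)\qquad\text{for all }X\in\mathcal O,\ v\in F(X).
\]
\end{theorem}

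The second combines the Poincar\'e--Bendixson theorem with the fact that a periodic orbit surrounds a zero. Both hold for continuous vector fields.

\begin{theorem}[{\cite[Chapter~VII]{Hartman}}]\label{t:PB}
Let $F$ be a continuous planar vector field whose solutions are unique forward in time. If a closed disc contains a solution on $[0,\infty)$, then it contains a zero of $F$.
\end{theorem}

\section{Main Results}\label{s:main}

The first example is a nonlinear variant of the friction oscillator in \cite[Example~6.2]{STD}:
\begin{equation}\label{osc}
f(x,y)=\big((3+x^2)y,\ -2x^3-y\big),\qquad A(x,y)=\{0\}\times54\Sign(y).
\end{equation}

\begin{theorem}[A lower bound for all monotone regularizations]\label{t:osc}
For the data \eqref{osc}, the following statements hold.
\begin{enumerate}[(i)]
\item The inclusion \eqref{DI} is globally semistable, and $\E=[-3,3]\times\{0\}$.
\item Let $\psi:\R^2\to\R^2$ be any continuous monotone map. At least one of the four closed discs of radius $1/200$ centered at $(\pm1,0)$ and $(\pm2,0)$ contains no equilibrium of \eqref{R}. The solutions $X$ of \eqref{DI} and $X_\psi$ of \eqref{R} starting at its center satisfy
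\[
\sup_{t}\|X_\psi(t)-X(t)\|>\frac1{200}.
\]
\end{enumerate}
\end{theorem}

One might still hope that some monotone regularization is semistable, with a different set of equilibria. The second example rules this out for the Lipschitz maps used in \cite{STD}, and for any prescribed modulus of continuity.

\begin{theorem}[Loss of semistability]\label{t:gas}
For every modulus $\omega$, there are a coercive function $u\in C^\infty(\R^2)$ and a convex function $\varphi\in C^1(\R^2)$ with $\|\nabla\varphi\|\le1$ such that the following holds for $f=-\nabla u$ and $A=\nabla\varphi$.
\begin{enumerate}[(i)]
\item The origin is the only critical point of $u+\varphi$, and it is globally asymptotically stable for \eqref{DI}.
\item Let $\psi:\R^2\to\R^2$ be continuous and monotone, with $\|\psi\|\le2$ on $6\B$. Suppose that, for some $L>0$, it has modulus $L\omega$ on a neighborhood of the origin. Then \eqref{R} has at least two equilibria and is not semistable.
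\item If, in addition, $\psi=\nabla\widetilde\varphi$, then $u+\widetilde\varphi$ has a local minimizer that is not global.
\end{enumerate}
\end{theorem}

With $\omega(r)=1/\log(2+1/r)$, a single system excludes all H\"older exponents. The last theorem applies to both examples and identifies monotonicity as the source of the obstruction.

\begin{theorem}[Regularization without monotonicity]\label{t:pos}
Suppose that \eqref{bounded} holds, that \eqref{DI} is globally semistable, and that $\E$ is compact. For every $\vp>0$ and every compact $K\subset\R^n$, there is a locally Lipschitz $\psi:\R^n\to\R^n$ such that:
\begin{enumerate}[(i)]
\item every point of $\gph\psi$ is within distance $\vp$ of $\gph A$;
\item \eqref{R} is globally semistable and its set of equilibria is $\E$;
\item solutions $X$ of \eqref{DI} and $X_\psi$ of \eqref{R} with the same initial point in $K$ satisfy $\|X_\psi(t)-X(t)\|\le\vp$ for all $t\ge0$.
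\end{enumerate}
\end{theorem}

The two examples share a mechanism. The required dynamics force equality in the monotonicity inequality at a pair of points, exactly in the first example and in a limit in the second. A continuous monotone map is affine between such points, and the drift is chosen to be incompatible with this.

\section{Analytical Ingredients for the Main Results}\label{s:ing}

\subsection{Equality in Monotonicity and a Degree Condition}

The first lemma is a standard consequence of Minty's argument.

\begin{lemma}\label{l:null}
Let $\psi$ be continuous and monotone on an open convex set containing $P$ and $Q$. If $\langle\psi(P)-\psi(Q),P-Q\rangle=0$, then $\psi$ is affine on $[P,Q]$.
\end{lemma}

\begin{proof}
Fix $\tau\in[0,1]$ and put $X=(1-\tau)P+\tau Q$ and $v=(1-\tau)\psi(P)+\tau\psi(Q)$. For every $Y$ in the domain,
\begin{align*}
\langle v-\psi(Y),X-Y\rangle={}&(1-\tau)\langle\psi(P)-\psi(Y),P-Y\rangle+\tau\langle\psi(Q)-\psi(Y),Q-Y\rangle\\
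&-\tau(1-\tau)\langle\psi(P)-\psi(Q),P-Q\rangle\ \ge0.
\end{align*}
Take $Y=X+r(v-\psi(X))$, divide by $r$, and let $r\downarrow0$. This gives $v=\psi(X)$.
\end{proof}

The second adapts the classical index condition for asymptotic stability \cite{KZ}.

\begin{lemma}\label{l:degree}
Let $F$ be a continuous planar vector field with no zero on the boundary of a closed rectangle $R$. If $\dot X=F(X)$ is semistable, then the Brouwer degree $\deg(F,\operatorname{int}R,0)$ is nonnegative.
\end{lemma}

\begin{proof}
Let $Z$ be the set of zeros in $R$. We may assume that it is nonempty. It is a compact set of stable equilibria, so it is stable. Solutions starting sufficiently near $Z$ stay in $R$ and converge to an equilibrium, which therefore belongs to $Z$. Thus Theorem~\ref{t:conv} applies.

For small $c>0$, the set $[V\le c]$ lies in $\operatorname{int}R$, and its boundary consists of finitely many smooth Jordan curves transverse to $F$. The outermost curves bound disjoint discs that lie in $R$ and cover $Z$. A field transverse to a smooth Jordan curve has winding number one along it. Hence the degree equals the number of these discs.
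\end{proof}

\subsection{A Rigid Configuration of Four Points}

The next proof follows the principle, familiar from tensegrity frameworks \cite{RW}, that a system of inequalities is rigid when its linearization is rigid.

\begin{lemma}\label{l:four}
Let $f$ be given by \eqref{osc}, and let $r=1/200$. Let $X_i=(x_i,y_i)$, $1\le i\le4$, be within distance $r$ of $(-2,0)$, $(-1,0)$, $(1,0)$, $(2,0)$, respectively. If $f$ is monotone on $\{X_1,X_2,X_3,X_4\}$, then all the $y_i$ vanish.
\end{lemma}

\begin{proof}
Put $a_i=3+x_i^2$ and $s_{ij}=2(x_i^2+x_ix_j+x_j^2)$. For $i<j$,
\[
0\le\langle f(X_j)-f(X_i),X_j-X_i\rangle=(x_j-x_i)L_{ij}-(y_j-y_i)^2,
\]
where $L_{ij}=(a_j-s_{ij})y_j-(a_i-s_{ij})y_i$. Hence $L_{ij}\ge0$.

At the four centers, $(a_1,a_2,a_3,a_4)=(7,4,4,7)$ and
\[
s_{12}=s_{34}=14,\qquad s_{13}=s_{24}=6,\qquad s_{14}=8,\qquad s_{23}=2.
\]
Let $L^0_{ij}$ be the forms with these coefficients. In the variables $(p_1,p_2,p_3,p_4)=(y_1,y_4,-2y_2,-2y_3)$, they are
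\begin{gather*}
L^0_{14}=p_1-p_2,\qquad L^0_{24}=p_2-p_3,\qquad L^0_{23}=p_3-p_4,\qquad L^0_{13}=p_4-p_1,\\
L^0_{12}=7p_1+5p_3,\qquad L^0_{34}=-7p_2-5p_4.
\end{gather*}
Moving the abscissas by at most $r$ changes each $a_i$ by at most $4r+r^2\le5r$, and each $s_{ij}$ by at most $18r+6r^2\le19r$. With $N=\max_i|y_i|$, it follows that
\[
L^0_{ij}\ge-48rN\ge-N/4.
\]
The first four inequalities give $\max_ip_i-\min_ip_i\le3N/4$. The last two give $\max_ip_i\ge-N/48$ and $\min_ip_i\le N/48$. Therefore
\[
N\le\max_i|p_i|\le\Big(\frac34+\frac1{48}\Big)N,
\]
and $N=0$.
\end{proof}

\subsection{A Potential That Detects Monotone Perturbations}

For Theorem~\ref{t:gas}, we use a potential with several nearly level valleys, which we call \emph{gates}. A perturbation that reverses the slope along a gate creates equilibria. The gates are placed so that a small monotone perturbation reversing none of them must be very small near the origin and nearly discontinuous elsewhere.

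There are eleven gates. Ten form five pairs, with centers
\[
(\pm4,2),\qquad(\pm4,-2),\qquad(2,\pm4),\qquad(-2,\pm4),\qquad(\pm2,5).
\]
We call the last pair the \emph{upper gates}. The eleventh, the \emph{middle gate}, has center $(0,5)$. The closed discs of radius $1/4$ about these centers are disjoint and lie in the interior of the annulus $\mathcal K=\{4\le\|X\|\le6\}$.

At each center $P$, introduce Cartesian coordinates $(s,z)$ with origin $P$. The $s$-axis points toward the other member of the pair, and $s=x$ for the middle gate. The $z$-axis has direction $e_2$ if the $s$-axis is horizontal, and $e_1$ otherwise. Components of a vector $v$ in this frame are written $v_s,v_z$.

Fix a smooth function $\rho$ that vanishes on $[0,1]$, has positive derivative on $(1,20)$, and is constant on $[20,\infty)$. The following lemma is proved in the appendix.

\begin{lemma}\label{l:model}
There are $\ell\in(0,1/20]$ and smooth functions $\Theta:\R\to\R$ and $H:\R^2\to\R$ with the following properties.
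\begin{enumerate}[(i)]
\item $\Theta=0$ on $I=[-\ell/2,\ell/2]$, $\Theta'>0$ outside $I$, and $\Theta(s)=s$ for $|s|\ge\ell$.
\item $H(X)=\rho(\|X\|)$ outside the eleven discs.
\item On each square $Q_P=\{|s|,|z|\le\ell\}$, we have $H=\mathrm{const}+\Theta(s)+z^2$.
\item The critical points of $H$ in $\mathcal K$ are exactly the points of the eleven segments $\{s\in I,\ z=0\}$.
\end{enumerate}
\end{lemma}

Let $h(s)=s^2-\ell^2/16$. Choose a smooth function $p$, supported in the eleven discs, with $p=s$ on every $Q_P$. Choose a smooth function $w$, supported in the discs of the upper and middle gates, with
\[
w=-z\ \text{ on the upper squares},\qquad w=-(1+h(s))z\ \text{ on the middle square}.
\]
Define
\[
U_{m,\vp}=H+\vp p+mw.
\]
For $m,\vp>0$, also choose a smooth convex function $\kappa_{m,\vp}(y)$ that vanishes for $y\le5-\vp$ and has derivative $2m$ for $y\ge5+\vp$.

\begin{lemma}\label{l:nocrit}
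There is $\eta\in(0,\ell/4]$ such that $U_{m,\vp}+\kappa_{m,\vp}$ has no critical point in $\mathcal K$ whenever $0<m,\vp\le\eta$.
\end{lemma}

\begin{proof}
On the part of $\mathcal K$ outside the open squares, $\|\nabla H\|$ has a positive minimum. The added terms have gradients of size $O(m+\vp)$, so a small $\eta$ excludes critical points there. On the ten paired squares, the derivative in $s$ is $\Theta'(s)+\vp>0$.

On the middle square, the derivative in $z$ is
\[
2z+\kappa_{m,\vp}'(5+z)-m(1+h(s)).
\]
Since $|h|\le1$ there, it is positive for $z>\vp$ and negative for $z<-\vp$. For $|z|\le\vp$, the derivative in $s$ is
$\Theta'(s)+\vp-2msz\ge\vp(1-2m\ell)>0$.
\end{proof}

Fix this $\eta$. Let $0<m\le\eta$ and $0\le\vp\le\eta$, and let $\Psi:6\B\to\eta\B$ be continuous and monotone. Put $G=\nabla U_{m,\vp}+\Psi$.

On each square, $G_z-2z$ is nondecreasing in $z$ and has absolute value at most $3\eta<2\ell$. Hence $G_z(s,\cdot)$ has a unique zero $\zeta_P(s)\in(-\ell,\ell)$, which depends continuously on $s$. Define the \emph{slope along the gate} by
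\[
D_P(s)=G_s(s,\zeta_P(s)).
\]
Explicitly,
\begin{equation}\label{slope}
D_P(s)=\Theta'(s)+\vp+\Psi_s(s,\zeta_P(s))-
\begin{cases}
2ms\,\zeta_P(s)&\text{at the middle gate},\\
0&\text{at the other gates}.
\end{cases}
\end{equation}
In particular,
\begin{equation}\label{ends}
|D_P-\Theta'|\le3\eta\le\tfrac14\qquad\text{and}\qquad D_P(\pm\ell)>0.
\end{equation}

\begin{definition}
A continuous monotone map $\Psi:6\B\to\eta\B$ is \emph{$(m,\vp)$-admissible} if $D_P\ge0$ on $I$ for all eleven gates.
\end{definition}

The first eight gates force an admissible map to be small near the origin. The estimate does not depend on its modulus of continuity.

\begin{lemma}\label{l:small}
If $\Psi$ is $(m,\vp)$-admissible, then $\|\Psi\|\le8\vp$ on $\B$.
\end{lemma}

\begin{proof}
Let $Y$ be one of the four corners $(\pm2,\pm2)$, and put $v=\Psi(Y)$. The point $Y$ lies on the $s$-axes of four of the first eight gates. In each of their frames, $Y=(d,0)$ with $d\in\{2,6\}$.

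Consider one of these gates and the point $X=(0,z)$ with $z=\zeta_P(0)$. There $\Psi_z(X)=-2z$ and $\Psi_s(X)\ge-\vp$. By monotonicity,
\[
0\le\langle v-\Psi(X),Y-X\rangle\le d(v_s+\vp)-z(v_z+2z)\le d(v_s+\vp)+\frac{v_z^2}{8}.
\]
Since $\|v\|\le1$, this gives $-v_s\le\vp+\|v\|/16$. The four $s$-axes have directions $\pm e_1,\pm e_2$. Thus $\|v\|\le\sqrt2(\vp+\|v\|/16)$, and so $\|v\|\le2\vp$.

Now let $X\in\B$. Choose a corner $Y$ with $\langle\Psi(X),Y\rangle\ge2\|\Psi(X)\|$. Then
\[
\|\Psi(X)\|\le\langle\Psi(X),Y-X\rangle\le\langle\Psi(Y),Y-X\rangle\le8\vp.\qedhere
\]
\end{proof}

The other three gates exclude equicontinuity as $\vp\downarrow0$.

\begin{lemma}\label{l:rough}
Fix $m\in(0,\eta]$ and a modulus $\omega_*$. For all sufficiently small $\vp>0$, no $(m,\vp)$-admissible map has modulus $\omega_*$.
\end{lemma}

\begin{proof}
Suppose that $\vp_j\downarrow0$ and that $\Psi_j$ is $(m,\vp_j)$-admissible with modulus $\omega_*$. By the Arzel\`a--Ascoli theorem, we may assume that $\Psi_j\to\Psi$ uniformly. Since $G_z$ increases in $z$ at rate at least $2$, the corresponding functions $\zeta_P$ converge, and so do the slopes $D_P$. Hence $\Psi$ is $(m,0)$-admissible. We show that this is impossible.

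Use the coordinates $(x,z)$ with $z=y-5$, and put $\widehat\Psi=\Psi-me_2$. Evaluating the two upper gates at $s=0$ gives points $X_\pm=(\pm2,z_\pm)$ such that
\[
\widehat\Psi_2(X_\pm)=-2z_\pm,\qquad\widehat\Psi_1(X_+)\le0\le\widehat\Psi_1(X_-).
\]
Monotonicity requires
\[
0\le4\big(\widehat\Psi_1(X_+)-\widehat\Psi_1(X_-)\big)-2(z_+-z_-)^2.
\]
Thus $z_+=z_-=:\tau$ and $\widehat\Psi_1(X_\pm)=0$. By Lemma~\ref{l:null},
\begin{equation}\label{constant}
\widehat\Psi(x,\tau)=(0,-2\tau)\qquad\text{for }|x|\le2.
\end{equation}

Let $\zeta$ and $D$ refer to the middle gate, where $s=x$ and $G_z=2z+\widehat\Psi_2-mh(s)$. By \eqref{constant}, $G_z(s,\tau)=-mh(s)$. At the zeros $s=\pm\ell/4$ of $h$, we therefore have $\zeta(s)=\tau$, and \eqref{slope} gives $D(\pm\ell/4)=\mp m\ell\tau/2$. Both values are nonnegative, so $\tau=0$.

Finally, take $s=\ell/2$. Here $h(s)=3\ell^2/16>0$, so $z:=\zeta(s)>0$. Put $v=\widehat\Psi(s,z)$, and note that $v_2=mh(s)-2z$. Since $\widehat\Psi(2,0)=0$, monotonicity gives
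\[
(2-s)v_1\le v_2z\le mh(s)z.
\]
As $2-s\ge1$, we obtain $v_1\le mh(s)z$. Consequently,
\[
D(s)=v_1-m\ell z\le mz\big(h(s)-\ell\big)<0,
\]
which contradicts admissibility.
\end{proof}

\section{Proofs of the Main Results}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:osc}}

The equilibrium conditions are $y=0$ and $|2x^3|\le54$. For $|c|\le3$, define
\[
V_c(x,y)=\frac{y^2}{2}+\int_c^x\frac{2\xi^3-2c^3}{3+\xi^2}\,d\xi.
\]
This function is coercive and is positive except at $(c,0)$. Along solutions, almost everywhere,
\[
\frac{d}{dt}V_c=-y^2-54|y|-2c^3y\le-y^2.
\]
Hence every equilibrium is stable, all solutions are bounded and global, and $y$ is square integrable. Since $\dot y$ is bounded, $y(t)\to0$. The set of limit points of a solution is therefore a nonempty forward invariant subset of $\{y=0\}$. A solution contained in this line is constant, so the limit points are equilibria. A solution with a stable equilibrium as a limit point converges to it. This proves (i).

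Suppose that each of the four discs contains an equilibrium $X_i$ of \eqref{R}, numbered from left to right. Then $f(X_i)=\psi(X_i)$, so Lemma~\ref{l:four} gives
\[
X_i=(x_i,0),\qquad\psi(X_i)=(0,-2x_i^3).
\]
In particular, $\langle\psi(X_4)-\psi(X_1),X_4-X_1\rangle=0$. By Lemma~\ref{l:null}, $\psi$ is affine on $[X_1,X_4]$. Thus $-2x^3$ agrees with an affine function at four distinct points, which is impossible.

One of the discs therefore contains no equilibrium. By Theorem~\ref{t:PB}, the solution of \eqref{R} starting at its center leaves it. The solution of \eqref{DI} with the same initial point is constant. This proves (ii).\qed

\begin{remark}[Persistence of the obstruction]
With a smaller radius, the absence of equilibria from one of the four discs persists under all $C^1$-small changes of $f$ that preserve $f_1(x,0)=0$. Indeed, write $f_1(X_i)=a_iy_i$ by the mean value theorem, and put $s_{ij}=-(f_2(X_j)-f_2(X_i))/(x_j-x_i)$. These coefficients are close to those of Lemma~\ref{l:four}, so again all $y_i$ vanish. Lemma~\ref{l:null} then forces $s_{12}=s_{23}$, whereas these numbers are close to $14$ and $2$.
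\end{remark}

\subsection{Proof of Theorem~\ref{t:gas}}

We prove the theorem with the bounds $\eta/2$ and $\eta$ in place of $1$ and $2$. Multiplying $u$ and $\varphi$ by $2/\eta$ then gives the stated normalization.

\textbf{Step 1: Choice of parameters.}
Put $\mu_k=10^{-k^2}$ for $k\ge0$. We choose $m_k$, $\vp_k$ and $\sigma_k$ recursively, in this order. First take $m_k\in(0,\eta]$ with
\begin{equation}\label{mk}
2m_k\mu_k\le2^{-k-1}\min\big(\{\eta/2\}\cup\{\mu_j\sigma_j:j<k\}\big).
\end{equation}
Next, by Lemma~\ref{l:rough}, take $\vp_k\in(0,\eta]$ such that no $(m_k,\vp_k)$-admissible map has modulus $(k+1)\mu_k^{-1}\omega$, and such that
\begin{equation}\label{ek}
8\vp_k\mu_k\le\eta\mu_{k+1}.
\end{equation}
Write $U_k=U_{m_k,\vp_k}$ and $\kappa_k=\kappa_{m_k,\vp_k}$, and set
\[
\sigma_k=\min_{\mathcal K}\|\nabla(U_k+\kappa_k)\|.
\]
This number is positive by Lemma~\ref{l:nocrit}.

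Let $\rho_\infty$ be smooth and zero on $[0,10]$, with derivative positive on $(10,\infty)$ and equal to $1$ on $[11,\infty)$. Define
\[
u(X)=\rho_\infty(\|X\|)+\sum_{k\ge0}\mu_k10^{-k}U_k(10^kX),\qquad
\varphi(x,y)=\sum_{k\ge0}\mu_k10^{-k}\kappa_k(10^ky).
\]
For each $j$, the functions $U_k$ are bounded in $C^j(\R^2)$ uniformly in $k$. The choice of $\mu_k$ thus makes $u$ smooth, and $\rho_\infty$ makes it coercive. By \eqref{mk}, $\varphi$ is a nonnegative convex $C^1$ function with $\|\nabla\varphi\|\le\eta/2$. It vanishes for $y\le0$.

\textbf{Step 2: Global asymptotic stability.}
If $X\ne0$ lies in none of the annuli $10^{-k}\mathcal K$, then $\nabla u(X)$ is a positive multiple of $X$. Also $\langle\nabla\varphi(X),X\rangle\ge0$. Hence $X$ is not a critical point of $u+\varphi$.

On $10^{-k}\mathcal K$, all summands of $u$ except the $k$th are locally constant, so
\begin{equation}\label{scale}
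\nabla u(X)=\mu_k\nabla U_k(10^kX).
\end{equation}
The summands of $\varphi$ with index less than $k$ vanish there. By \eqref{mk}, those with index greater than $k$ have total gradient of norm at most $\mu_k\sigma_k/2$. Thus $\|\nabla(u+\varphi)\|\ge\mu_k\sigma_k/2$ on this annulus.

The coercive function $u+\varphi$ therefore has the origin as its only critical point and its unique minimizer. It is a strict Lyapunov function for its gradient flow. This proves (i).

\textbf{Step 3: Some slope is reversed.}
Let $\psi$ be as in (ii), with $\|\psi\|\le\eta$ on $6\B$. Define continuous monotone maps on $6\B$ by
\[
\Psi_k(X)=\mu_k^{-1}\psi(10^{-k}X).
\]
We have $\|\Psi_0\|\le\eta$. If $\Psi_k$ is $(m_k,\vp_k)$-admissible, then Lemma~\ref{l:small} and \eqref{ek} give
\[
\|\Psi_{k+1}(X)\|=\frac{\mu_k}{\mu_{k+1}}\|\Psi_k(X/10)\|\le\eta\qquad\text{for }X\in6\B.
\]
For large $k$, the map $\Psi_k$ has modulus $(k+1)\mu_k^{-1}\omega$, so it is not $(m_k,\vp_k)$-admissible.

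Let $k$ be the first index at which admissibility fails. Then $\|\Psi_k\|\le\eta$. Hence, for $G=\nabla U_k+\Psi_k$, there are a gate $P$ and a point $s_0\in I$ with
\[
D_P(s_0)<0<D_P(\pm\ell).
\]
By \eqref{scale}, $f(X)-\psi(X)=-\mu_kG(10^kX)$ on $10^{-k}Q_P$.

\textbf{Step 4: Failure of semistability.}
Consider the rectangles
\[
R_-=[-\ell,s_0]\times[-\ell,\ell],\qquad R_+=[s_0,\ell]\times[-\ell,\ell].
\]
The linear homotopy from $G$ to $(D_P(s),z-\zeta_P(s))$ has no zero on their boundaries. Indeed, the second components have the same sign, and the first components agree where the second components vanish. We may then deform $\zeta_P$ to zero, and $D_P$ to the affine function with the same endpoint values. It follows that $G$ has degree $-1$ on $R_-$ and degree $1$ on $R_+$.

In the plane, $G$ and $-G$ have the same degree. Thus \eqref{R} has an equilibrium in the interior of each rescaled rectangle, and Lemma~\ref{l:degree} shows that it is not semistable. This proves (ii).

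\textbf{Step 5: A nonglobal local minimizer.}
If $\psi=\nabla\widetilde\varphi$, then $G=\nabla J$ on $Q_P$, where
\[
J(X)=10^k\mu_k^{-1}(u+\widetilde\varphi)(10^{-k}X).
\]
The function $J(s,\cdot)$ has the unique minimizer $\zeta_P(s)$ on $[-\ell,\ell]$. Its minimum value $M(s)$ is therefore $C^1$, with $M'=D_P$. Since $M'(s_0)<0<M'(\ell)$, the minimum of $M$ on $[s_0,\ell]$ is attained at an interior point $s_1$. Then $(s_1,\zeta_P(s_1))$ is a local minimizer of $J$. As $\Theta(s_1)\ge0$ and $\Theta(-\ell)=-\ell$, estimate \eqref{ends} gives
\[
M(s_1)-M(-\ell)\ge\Theta(s_1)+\ell-\frac{2\ell}{4}>0.
\]
This minimizer is not global, which proves (iii).\qed

\begin{remark}[Comparison of the examples]
The equilibrium in Theorem~\ref{t:gas} is degenerate, since all derivatives of $u$ vanish there. If $\psi\to\nabla\varphi$ uniformly on $6\B$, the equilibria of \eqref{R} in this ball approach the origin, so semistability fails on smaller and smaller scales. In Theorem~\ref{t:osc}, the defect has a fixed size.
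\end{remark}

\subsection{Proof of Theorem~\ref{t:pos}}

We use a robustness argument in the spirit of \cite{CLS,Goebel}, followed by a change of time.

\textbf{Step 1: Approximation away from $\E$.}
Let $\pi(X_0)$ be the limit of the solution of \eqref{DI} starting at $X_0$. Stability of this limit and continuous dependence on bounded time intervals imply that $\pi$ is continuous. It is constant along solutions and is the identity on $\E$.

The compact set $\E$ is globally asymptotically stable. Let $V$ be given by Theorem~\ref{t:conv} for $F=f-A$. Put $\delta=\vp/8$, and choose $c>0$ such that
\begin{equation}\label{pi}
\|X-\pi(X)\|\le\delta\qquad\text{whenever }V(X)\le2c.
\end{equation}

The Yosida approximation $A_\lambda(X)$ is locally Lipschitz in $(\lambda,X)\in(0,\infty)\times\R^n$ and satisfies $A_\lambda(X)\in A(X-\lambda A_\lambda(X))$. For a smooth positive function $\lambda$ on $\Omega=\R^n\setminus\E$, put
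\[
g(X)=f(X)-A_{\lambda(X)}(X).
\]
If $\dot Y=g(Y)$ and $X$ solves \eqref{DI}, then monotonicity and \eqref{bounded} give
\begin{equation}\label{compare}
\frac12\frac{d}{dt}\|Y-X\|^2\le L\|Y-X\|^2+2b^2\lambda(Y),
\end{equation}
where $L$ is a Lipschitz constant of $f$ on a compact set containing both arcs.

The shells $S_j=[2^j\le V\le2^{j+1}]$, $j\in\mathbb Z$, form a locally finite compact cover of $\Omega$. By taking $\lambda$ sufficiently small on each shell, we can arrange the following.
\begin{enumerate}[(a)]
\item On $\Omega$, we have $b\lambda\le\min\{\delta,V\}$ and $\langle\nabla V,g\rangle\le-V/2$.
\item Along any solution arc of $\dot Y=g(Y)$ contained in $S_j$, the oscillation of $\pi(Y)$ is at most $2^{-|j|}\delta$.
\item Let $X(0)=Y(0)\in K$, and let $t_1$ be the first time at which $V(Y)\le c$. Then $\|X-Y\|\le\delta$ on $[0,t_1]$, and $V(X(t_1))\le2c$.
\end{enumerate}
Property (a) follows from compactness of the shells and closedness of $\gph A$. By (a), an arc in (b) lasts at most $2\log2$. Estimate \eqref{compare} makes it arbitrarily close to a solution of \eqref{DI} in $[V\le2^{j+1}]$, so uniform continuity of $\pi$ on this set gives (b). Property (c) involves finitely many shells and a uniformly bounded time, and also follows from \eqref{compare}.

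Along every maximal forward solution $Y$ in $\Omega$, the value $V(Y)$ decreases to zero. By (b), $\pi(Y)$ converges and its total oscillation is at most $3\delta$. This oscillation tends to zero as $V(Y(0))\to0$. Since $\|X-\pi(X)\|\to0$ as $V(X)\to0$, the solution $Y$ converges to a point of $\E$, and
\begin{equation}\label{stable}
\sup_t\|Y(t)-Y(0)\|\longrightarrow0\qquad\text{as }V(Y(0))\to0.
\end{equation}

\textbf{Step 2: Extension across $\E$.}
There is $c'\in(0,c)$ such that the point
\[
\big(X,\ (1-\theta)f(X)+\theta A_{\lambda(X)}(X)\big)
\]
is within distance $\delta$ of $\gph A$ whenever $0<V(X)\le c'$ and $0\le\theta\le1$. To see this, let $X_i\in\Omega$ tend to $P\in\E$. By (a), all cluster points of $A_{\lambda(X_i)}(X_i)$ belong to the convex set $A(P)$, which also contains $f(P)$. Compactness of $\E$ gives the claim.

Take a smooth locally finite partition of unity $(\chi_i)_{i\ge0}$ on $\Omega$ such that $\chi_0=1$ on $[V\ge c']$, $\chi_0=0$ near $\E$, and the other $\chi_i$ have compact support. For $i\ge1$, choose $\gamma_i\in(0,1]$ so that $\gamma_i\chi_ig$, extended by zero, has supremum norm and Lipschitz constant at most $2^{-i}$. Put
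\[
\theta=\chi_0+\sum_{i\ge1}\gamma_i\chi_i,\qquad\psi=f-\theta g,
\]
with $\theta g=0$ on $\E$. Then $\psi$ is locally Lipschitz. Statement (i) follows from (a) and the choice of $c'$.

On $\Omega$, we have $0<\theta\le1$, so \eqref{R} has the same oriented orbits as $\dot Y=g(Y)$. Together with \eqref{stable}, this proves (ii). Up to the time $t_1$ in (c), there is no change of time. For $t\ge t_1$, \eqref{pi} and (b) give
\[
\|X(t)-X(t_1)\|\le2\delta,\qquad\|X_\psi(t)-X_\psi(t_1)\|\le5\delta.
\]
Thus $\|X_\psi(t)-X(t)\|\le8\delta=\vp$ for all $t\ge0$, which proves (iii).\qed

\section{Applications}\label{s:app}

We first apply the lower bounds to standard schemes. We then examine the role of two hypotheses in Theorem~\ref{t:osc}.

\begin{example}[Steiner selections, Yosida approximations and mollification]
Take the system of Theorem~\ref{t:gas} with $\omega(r)=r$ and $b=1$. Every selection $\psi_k$ of the kind constructed in \cite[Section~4.2]{STD} is locally Lipschitz and bounded by $1$. Hence, for every choice of outer approximations and every $k$, either $\psi_k$ is not monotone or the regularized system is not semistable.

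Yosida approximations of $A$, and its convolutions with smooth compactly supported probability densities, are monotone, Lipschitz and bounded by $1$. They therefore destroy semistability for every value of their parameter. By Theorem~\ref{t:gas}(iii), replacing $\varphi$ by any of its Moreau envelopes creates a nonglobal local minimizer, although $u+\varphi$ has only one critical point.
\end{example}

\begin{example}[An almost monotone friction law]
For the oscillator \eqref{osc}, let $\sat$ be the projection onto $[-54,54]$, and put $q(x)=\sat(2x^3)$. Consider the force-dependent law
\[
\psi(x,y)=\big(0,\ \sat(y/\lambda-q(x))\big),\qquad\lambda>0,
\]
which is of the type proposed in \cite{Quinn}. It is Lipschitz and agrees with $A$ for $|y|\ge108\lambda$. The equilibria of \eqref{R} are exactly the points of $\E$.

Writing $\Delta$ for differences between two points, firm nonexpansiveness of $\sat$ and the Lipschitz bound $54$ for $q$ give
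\[
\Delta\psi_2\,\Delta y\ge\lambda\big((\Delta\psi_2)^2+\Delta\psi_2\,\Delta q\big)\ge-\frac\lambda4(\Delta q)^2\ge-729\lambda(\Delta x)^2.
\]
Thus $\psi+729\lambda\,\mathrm{Id}$ is monotone. In Theorem~\ref{t:osc}, monotonicity of $\psi$ cannot be weakened to monotonicity of $\psi+\delta\,\mathrm{Id}$ for any $\delta>0$.
\end{example}

\begin{example}[Affine drifts]\label{ex:affine}
The loss of equilibria in Theorem~\ref{t:osc} requires a nonlinear drift. Let $f(X)=BX+c$ and let $\lambda>0$ satisfy $\lambda\|B\|<1$. For $(X,v)\in\gph A$, set
\[
\xi=v+B^{\mathsf T}X,\qquad X'=X+\lambda\xi,\qquad\psi(X')=v+\lambda B\xi.
\]
The operator $\mathrm{Id}+\lambda B^{\mathsf T}+\lambda A$ is maximally and strongly monotone. Hence $X$, $\xi$ and $v$ are Lipschitz functions of $X'\in\R^n$, and so is $\psi$. Moreover,
\[
\langle\Delta\psi,\Delta X'\rangle=\langle\Delta v,\Delta X\rangle+\lambda\|\Delta\xi\|^2+\lambda^2\langle B\Delta\xi,\Delta\xi\rangle\ge0,
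\]
so $\psi$ is monotone. Its graph is the image of $\gph A$ under a linear map that tends to the identity as $\lambda\downarrow0$. Finally, $f(X')-\psi(X')=f(X)-v$. The equilibria of \eqref{R} therefore form the image of $\E$ under the affine map
\[
X\longmapsto X+\lambda\big((B+B^{\mathsf T})X+c\big),
\]
which also tends to the identity.
\end{example}

\section{Conclusion}

Already for bounded operators in the plane, a Lipschitz regularization of a semistable inclusion may have to give up monotonicity in order to retain the equilibria, or to be semistable at all. The framework of \cite{STD} therefore cannot be strengthened to supply, in general, a regularization that is both monotone and semistable. For bounded operators with full domain and globally semistable systems with compact equilibrium sets, giving up monotonicity is sufficient.

\appendix
\section{Construction of the Model Potential}

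\begin{proof}[Proof of Lemma~\ref{l:model}]
Fix a center $P$. The functions $\rho(\|X\|)-\rho(\|P\|)$ and $s+z^2$ vanish at $P$ and have nonzero gradient there. Each is thus the first coordinate of a positively oriented chart centered at $P$. Composing one chart with the inverse of the other gives an orientation-preserving local diffeomorphism $T$, fixing $P$, such that
\[
\rho(\|T(X)\|)=\rho(\|P\|)+s+z^2\qquad\text{near }P.
\]
Its germ extends to a diffeomorphism that is the identity outside the disc of radius $1/4$ about $P$. This is the usual isotopy extension argument \cite[Chapter~8]{Hirsch}: join the germ to its derivative by rescaling, join the derivative to the identity in $GL^+(2,\R)$, and cut off the vector field generating this isotopy.

Doing this at all eleven centers gives a smooth function $H_1$ with no critical point in $\mathcal K$. It equals $\rho(\|X\|)$ outside the discs. For a sufficiently small common $\ell\le1/20$, it equals $\mathrm{const}+s+z^2$ on each square $\{|s|,|z|\le3\ell\}$.

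Choose $\Theta$ as in (i), and a smooth $\beta:\R\to[0,1]$ equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-2\ell,2\ell]$. Obtain $H$ from $H_1$ by adding $\beta(z)(\Theta(s)-s)$ at each gate. Properties (ii) and (iii) are immediate. On the larger squares,
\[
\partial_sH=1-\beta(z)+\beta(z)\Theta'(s).
\]
This vanishes only if $\beta(z)=1$ and $s\in I$. At such a point $\beta'(z)=0$, so $\partial_zH=2z$. This proves (iv).
\end{proof}

\end{document}
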